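\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\DP}{\mathrm{DP}}

\begin{document}

\title{Capacity and Strong Converse for Parallel Gaussian Cognitive Z-Interference Channels with Multi-Antenna Receivers under Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian cognitive Z-interference channel in which only the primary receiver suffers interference. The channel has any number of parallel bands, single-antenna transmitters, and any number of receive antennas. When the interference is strong in every band, we determine the whole capacity region, for all powers. It is achieved by superposition coding with partial dirty paper coding, applied jointly across the bands. Under per-codeword power constraints we also prove a strong converse: any fixed error probability below one increases the rates by at most $O(1/\sqrt n)$. The strong converse also holds when every band is weak, so for one band the results cover all channel gains. Finally, for one strong band we give a necessary and sufficient condition for Gaussian superposition coding alone to be optimal. It shows that the scalar capacity region stated by Vaezi and Vu for $|a|\ge\sqrt{1+P_1}$ is correct exactly when $|a|\ge\sqrt{P_1P_2}+\sqrt{1+P_1+P_1P_2}$.
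\end{abstract}

\section{Introduction}

In a cognitive interference channel two links share a medium, and the cognitive transmitter knows the message of the primary transmitter in advance \cite{DMT}. The capacity region of the scalar Gaussian model is known at weak interference \cite{WVA,JV}, at very strong interference \cite{MYK}, and in the ``primary decodes cognitive'' regime \cite{RTD}. For all parameters it is known to within half a bit per real dimension \cite{RTD}.

The Gaussian cognitive Z-interference channel (GCZIC) is the case $Y_1=X_1+aX_2+Z_1$, $Y_2=X_2+Z_2$, where user 2 is cognitive and the powers are $P_1,P_2$. Its capacity region is known for $a^2\le1+P_1/(1+P_2)$ \cite{RTD,Jiang}, and for
\begin{equation}\label{eq:astar}
|a|\ge a_\star:=\sqrt{P_1P_2}+\sqrt{1+P_1+P_1P_2}
\end{equation}
by \cite[Corollary 4]{VV} and \cite{RTDZ}. The main theorem of Vaezi and Vu \cite[Theorem 3]{VV} asserts that superposition coding is optimal for all $|a|\ge\sqrt{1+P_1}$, whereas \cite{RTDZ} lists the entire gap between the two known ranges as open. For vector cognitive channels, Sridharan and Vishwanath \cite{SV} give bounds that meet on part of the boundary under conditions on the channel. For non-cognitive channels at strong interference, coding across parallel bands is studied in \cite{SSEP}, and a strong converse is proved in \cite{FT}.

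This paper treats the GCZIC with parallel bands, single-antenna transmitters and multi-antenna receivers.

First, we derive an outer bound that uses three auxiliary receivers. One of them is a degraded copy of the primary receiver, chosen so that the \emph{partial} precoding of the cognitive transmitter is \emph{exact} dirty paper coding (DPC) \cite{Costa} for it. This brings the cost of binning into the converse. The broadcast channel bound of \cite{RTDZ} lets the transmitters cooperate fully and so does not see that cost.

Second, we show that the bound is tight whenever every band has strong interference. This gives the capacity region together with a finite-blocklength strong converse (Theorem~\ref{thm:cap}). The vector channel differs from the scalar one in two ways. With several antennas, the sum rate is no longer increasing in the correlation of the inputs, and the primary message may need two spatial streams. With several bands, coding each band separately can be strictly suboptimal.

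Finally, for one strong band we determine exactly when Gaussian superposition coding suffices (Corollary~\ref{cor:sup}). In the scalar case the condition is \eqref{eq:astar}. Thus the region of \cite[Theorem 3]{VV} is too small for $\sqrt{1+P_1}\le|a|<a_\star$, and Corollary~\ref{cor:scalar} gives the correct one.

The coding scheme is a special case of the one in \cite{RTD}; our contribution is the converse. It draws on the auxiliary receivers of Gohari and Nair \cite{GN}, the channel enhancement of Weingarten, Steinberg and Shamai \cite{WSS}, an extremal inequality of the type introduced by Liu, Liu, Poor and Shamai \cite{LLPS}, and the reverse hypercontractivity method of Liu, van Handel and Verd\'u \cite{LHV}.

Section~\ref{sec:model} describes the model, Section~\ref{sec:bounds} states the two bounds, and Section~\ref{sec:cap} shows that they meet. Section~\ref{sec:sum} summarizes the results. The longer proofs are in the Appendix.

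\section{Channel Model and Definitions}\label{sec:model}

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\bar x=1-x$.

\subsection{The parallel GCZIC with multi-antenna receivers}

In band $\ell\in\{1,\dots,L\}$ the real inputs $X_{1\ell},X_{2\ell}$ produce
\begin{equation}\label{eq:model}
\mathbf Y_{1\ell}=\mathbf g_\ell X_{1\ell}+\mathbf a_\ell X_{2\ell}+\mathbf Z_{1\ell}\in\mathbb R^r,
\qquad Y_{2\ell}=X_{2\ell}+Z_{2\ell}.
\end{equation}
All noise entries are independent $\mathcal N(0,1)$, and the gains are known at every terminal. We write $X_j$ and $Y_j$ for the collections over all bands, and $X=(X_1,X_2)$.

A code of length $n$ has independent uniform messages $M_1,M_2$, taking $e^{nR_1}$ and $e^{nR_2}$ values. The codewords are $x_1^n(M_1)$ and $x_2^n(M_1,M_2)$, and receiver $j$ decodes $M_j$. The error probability is the average probability that at least one receiver errs. Every codeword of transmitter $j$ must satisfy
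\[
\big(\tfrac1n\|x_{j\ell}^n\|^2\big)_{\ell=1}^L\in\mathcal P_j .
\]
Here $\mathcal P_j\subset\mathbb R_+^L$ is nonempty, compact, convex, and closed under decreasing a coordinate. Total and per-band power constraints are examples.

The model includes a cognitive receiver with several antennas and arbitrary nonzero gain vectors: apply a matched filter and absorb the gain into $\mathbf a_\ell$ and $\mathcal P_2$. Put
\[
g_\ell=\|\mathbf g_\ell\|,\quad a_\ell=\|\mathbf a_\ell\|,\quad
\gamma_\ell=\mathbf g_\ell^T\mathbf a_\ell,\quad \Delta_\ell=g_\ell^2a_\ell^2-\gamma_\ell^2 .
\]
By changing the sign of $X_{1\ell}$ we may assume $\gamma_\ell\ge0$. In a complex band a phase rotation has the same effect, after which the band splits into two real ones.

\begin{defn}
The channel has \emph{strong interference} if $a_\ell\ge1$ for every $\ell$. It has \emph{weak interference} if $a_\ell\le1$ for every $\ell$.
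\end{defn}

\noindent For \eqref{eq:model}, strong interference is the condition of \cite[Definition 2]{VV}, namely $I(X_2;Y_1|X_1)\ge I(X_2;Y_2|X_1)$ for all input laws.

\subsection{Gaussian schemes}

Gain and covariance matrices are symmetric and block diagonal, with one $2\times2$ block per band. The gain matrices $S_1,S_2$ of the two receivers have blocks
\[
S_{1\ell}=\begin{pmatrix}g_\ell^2&\gamma_\ell\\ \gamma_\ell&a_\ell^2\end{pmatrix},\qquad
S_{2\ell}=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
Define
\[
G(S,K)=\tfrac12\log\det(I+SK),\qquad B(S,K)=(I+SK)^{-1}S=2\nabla_KG(S,K).
\]
For a covariance block with $\Sigma_{11}>0$, let $\Sigma^\perp=\diag(0,\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11})$. For several bands this operation is applied blockwise.

\begin{defn}
A \emph{scheme} is a pair of matrices $0\preceq K\preceq\Sigma$. It is \emph{feasible} if $(\Sigma_{\ell,jj})_{\ell=1}^L\in\mathcal P_j$ for $j=1,2$. Its rates are
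\begin{align*}
F_1&=G(S_2,\Sigma)-G(S_2,K)-\frac12\sum_\ell\log\frac{\Sigma_{\ell,11}}{K_{\ell,11}},\\
F_2&=G(S_2,\Sigma)-G(S_2,K)+G(S_1,K),\\
F_3&=G(S_1,\Sigma),
\end{align*}
where $0/0=1$ and $F_1=-\infty$ is allowed. Let $\mathcal R$ be the set of nonnegative pairs such that, for some feasible scheme,
\begin{equation}\label{eq:region}
R_2\le F_1,\qquad R_1+R_2\le\min\{F_2,F_3\}.
\end{equation}
\end{defn}

\noindent Each $F_j$ is a sum over the bands and is upper semicontinuous in $(K,\Sigma)$. The feasible schemes form a compact set, so $\mathcal R$ is closed.

\section{Inner and Outer Bounds}\label{sec:bounds}

\subsection{An achievable rate region}

A scheme describes an input with covariance $\Sigma$ and a cloud center $U$ with $\Cov(X|U)=K$. The cloud center carries $M_2$ and is binned against the primary codeword. The last term of $F_1$ is the binning rate $I(U;X_1)$.

\begin{thm}\label{thm:inner}
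Under strong interference, every pair in $\mathcal R$ is achievable.
\end{thm}

\noindent Appendix A deduces this from the inner bound of \cite{RTD}.

\subsection{An outer bound with auxiliary receivers}

Let $(M,X^n)$ be any pair that takes finitely many values and is independent of the noise. The $n$-letter counterparts of $F_1,F_2,F_3$ are
\begin{align*}
nA_1&=I(M;Y_2^n)-I(M;X_1^n),\\
nA_2&=I(M;Y_2^n)+I(X^n;Y_1^n|M),\\
nA_3&=I(X^n;Y_1^n).
\end{align*}
We allow $M$ and $X_1^n$ to be dependent, as the strong converse will require. Call $\Sigma'\succ0$ a \emph{moment bound} if, in every band, $\Sigma'_\ell$ dominates the second moment matrix of $(X_{1\ell i},X_{2\ell i})^T$ averaged over $i=1,\dots,n$.

\begin{thm}\label{thm:outer}
Let $\Sigma'$ be a moment bound, $\theta\in(0,1)$ and $K\succeq0$. Suppose that
\begin{equation}\label{eq:aux}
\begin{gathered}
0\preceq S_-\preceq S_0\preceq S_1,\qquad S_+\succeq S_0,\qquad S_+\succeq S_2,\\
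B(S_0,K)=\theta B(S_1,K)+\bar\theta B(S_-,K).
\end{gathered}
\end{equation}
Then $A_3\le G(S_1,\Sigma')$ and $\bar\theta A_1+\theta A_2\le\Gamma(\Sigma')+\Lambda$, where
\begin{align*}
\Gamma(\Sigma')&=G(S_+,\Sigma')-\bar\theta G(S_-,\Sigma')+\bar\theta G(S_-,\Sigma'^\perp),\\
\Lambda&=\theta G(S_1,K)+\bar\theta G(S_-,K)-G(S_0,K).
\end{align*}
\end{thm}

\noindent The proof is in Appendix B. Both bounds are sums over the bands, although the input may be arbitrarily dependent across them.

\section{Capacity of the Parallel GCZIC}\label{sec:cap}

\subsection{Evaluation of the outer bound in one band}

Fix a band, drop its index, and fix powers $P_1,P_2>0$. We have
\begin{equation}\label{eq:det}
\det\left(I+S_1\begin{pmatrix}P_1&\rho\\ \rho&k\end{pmatrix}\right)
=1+g^2P_1+a^2k+2\gamma\rho+\Delta(P_1k-\rho^2).
\end{equation}
Let $\rho^\dagger=0$ if $\gamma=0$, and $\rho^\dagger=\gamma/\Delta\in(0,\infty]$ otherwise. Then \eqref{eq:det} is nondecreasing in $\rho$ up to $\rho^\dagger$ and nonincreasing beyond it. The turning point does not depend on $k$, so it is the same for $K$ and for $\Sigma$. Two families of schemes will suffice.

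\emph{Superposition coding.} For $k\in[0,P_2]$, the scheme $\SC(k)$ has
\[
K_{11}=P_1,\quad K_{22}=k,\quad K_{12}=\min\{\sqrt{P_1k},\rho^\dagger\},\quad \Sigma=K+\diag(0,P_2-k).
\]
When $\sqrt{P_1k}>\rho^\dagger$, the primary layer $K$ has rank two.

\emph{Partial DPC.} For $0<\rho<\sqrt{P_1P_2}$, put $c=\rho/P_1$ and $Q=P_2-\rho^2/P_1$. Let $X_2=cX_1+V$ and $U=V+tX_1$, where $X_1\sim\mathcal N(0,P_1)$ and $V\sim\mathcal N(0,Q)$ are independent and $0\le t\le cQ/(1+Q)$. The scheme $\DP(\rho,t)$ has $\Sigma=\Cov(X)$ and
\[
K=\Cov(X|U)=\frac{P_1}{1+P_1t^2/Q}\,(1,c-t)^T(1,c-t).
\]
Its first two rates are
\begin{equation}\label{eq:dprates}
F_1=\frac12\log\frac{1+P_2}{\pi_2(t)},\qquad F_2=\frac12\log\frac{(1+P_2)\pi_1(t)}{\pi_2(t)},
\end{equation}
where $\pi_j(t)=1+P_1t^2/Q+P_1(1,c-t)S_j(1,c-t)^T$. If $\rho\le\rho^\dagger$, then $\DP(\rho,0)=\SC(\rho^2/P_1)$.

\begin{lem}\label{lem:band}
Let $a\ge1$, and let $\Sigma'\succ0$ have diagonal $(P_1,P_2)$. For each $\theta\in(0,1)$ there is a scheme $(K,\Sigma)$ of type $\SC$ or $\DP$, and there are matrices satisfying \eqref{eq:aux}, such that
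\[
G(S_1,\Sigma')\le F_3,\qquad \Gamma(\Sigma')+\Lambda\le\bar\theta F_1+\theta F_2 .
\]
The scheme can be chosen to depend continuously on $\theta$.
\end{lem}

\noindent The construction is in Appendix C. It works for every $\theta$, so all bands can use the same weight.

\subsection{Optimality of Gaussian schemes}

\begin{lem}\label{lem:gauss}
Assume strong interference. Let $(M,X^n)$ be as in Section~\ref{sec:bounds}, with $\frac1n\E\|X_{j\ell}^n\|^2\le P_{j\ell}$. Then there is a scheme with $\Sigma_{\ell,jj}=P_{j\ell}$ for which $A_1\le F_1$, $A_2\le F_2$ and $A_3\le F_3$.
\end{lem}

\begin{proof}
For $\xi>0$, raise the diagonal entries of the averaged second moment matrices to $P_{j\ell}+\xi$. This gives a moment bound. Apply Lemma~\ref{lem:band} in every band with a common $\theta$, and then apply Theorem~\ref{thm:outer}. The resulting schemes satisfy $F_3\ge A_3$. The functions $u(\theta)=F_1-A_1$ and $v(\theta)=F_2-A_2$ are continuous and bounded above on $(0,1)$, and
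\[
\bar\theta u(\theta)+\theta v(\theta)\ge0 .
\]
If $u=v$ at some $\theta$, both are nonnegative there. If $u>v$ throughout, then $\min\{u,v\}=v\ge-\bar\theta u/\theta$, whose lower limit as $\theta\to1$ is nonnegative. If $v>u$ throughout, let $\theta\to0$ instead. In every case $\sup_\theta\min\{u,v\}\ge0$.

Choose $\theta$ with $\min\{u,v\}\ge-\xi$, and let $\xi\to0$ along a sequence on which the schemes converge. Upper semicontinuity of the rates completes the proof.
\end{proof}

\subsection{Capacity region and strong converse}

In place of Fano's inequality we use a variant of an inequality from \cite{LHV}. It is proved in Appendix D, and it does not require a uniform message.

\begin{lem}\label{lem:fano}
Let $(M,X)$ take finitely many values, with $X\in\mathbb R^d$. Let $Y=X+Z$, where $Z\sim\mathcal N(0,I)$ is independent of $(M,X)$. Suppose a decoder recovers $M$ from $Y$ with probability at least $\delta>0$, conditionally on each value of $(M,X)$. Then
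\[
H(M|Y)\le(1+\sqrt d)\big(\tfrac12+2\log\tfrac1\delta\big).
\]
\end{lem}

\begin{thm}\label{thm:cap}
Under strong interference, the capacity region of \eqref{eq:model} is $\mathcal R$. Moreover, every code of length $n$ with error probability at most $\epsilon<1$ satisfies
\begin{equation}\label{eq:sc}
\big((R_1-\eta)^+,(R_2-\eta)^+\big)\in\mathcal R,\qquad
\eta=\frac{3(1+\sqrt{nLr})}{n}\Big(\frac12+2\log\frac2{1-\epsilon}\Big).
\end{equation}
In particular, the error probability tends to one at every rate pair outside $\mathcal R$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:inner} and the closedness of $\mathcal R$, it suffices to prove \eqref{eq:sc}. Put $\delta=(1-\epsilon)/2$ and $\zeta=n\eta/3$, so that $\zeta\ge\log(1/\delta)$.

Call a message pair good if both decoders are correct with probability at least $\delta$ when it is sent. The average success probability is at least $2\delta$, so at least a fraction $\delta$ of the pairs are good. From now on let $(M_1,M_2)$ be uniform on the good pairs. Then
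\begin{equation}\label{eq:ent}
H(M_1,M_2)\ge n(R_1+R_2)-\zeta,\quad H(M_2|M_1)\ge nR_2-\zeta,\quad H(M_1)\ge nR_1-\zeta .
\end{equation}
Lemma~\ref{lem:fano} gives $H(M_j|Y_j^n)\le\zeta$ for $j=1,2$.

Take $M=M_2$. Since $X_1^n$ is a function of $M_1$,
\begin{align*}
nA_1&=H(M_2|X_1^n)-H(M_2|Y_2^n)\ge nR_2-2\zeta,\\
nA_2&\ge I(M_2;Y_2^n)+I(M_1;Y_1^n|M_2)\ge n(R_1+R_2)-3\zeta .
\end{align*}
Given $X_1^n$, the output $Y_2^n$ is stochastically degraded with respect to $Y_1^n$, because every $a_\ell\ge1$. Hence
\[
nA_3\ge I(M_1;Y_1^n)+I(M_2;Y_2^n|M_1)\ge n(R_1+R_2)-3\zeta .
\]
By convexity, the average powers under the new law lie in $\mathcal P_1$ and $\mathcal P_2$. Lemma~\ref{lem:gauss} therefore gives a feasible scheme with $R_2-\eta\le F_1$ and $R_1+R_2-\eta\le\min\{F_2,F_3\}$. If $R_2\ge\eta$, this proves \eqref{eq:sc}. Otherwise replace $K$ by $\Sigma$, which makes $F_1=0$ and $F_2=F_3$, and \eqref{eq:sc} follows again.
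\end{proof}

No time sharing is needed in \eqref{eq:region}. Coding across the bands can be needed, as it is without cognition \cite{SSEP}. Take two scalar bands with $g_1=g_2=1$, $a_1=1$, $a_2=2$, and unit power per band for each user. The scheme $\SC(0)$ in both bands achieves $(R_1,R_2)=(\log2,\log2)$. With separate codes, $R_2=\log2$ forces $K_{22}=\Sigma_{12}=0$ in each band. Then $R_1\le\frac12\log\frac32+\frac12\log2=\frac12\log3$.

For weak interference, the region below is the natural vector form of the known one \cite{WVA,JV,SV}. Appendix E proves it together with its strong converse. For $L=1$, Theorems~\ref{thm:cap} and~\ref{thm:weak} cover all gains.

\begin{thm}\label{thm:weak}
Under weak interference, the capacity region of \eqref{eq:model} is the set of nonnegative pairs with
\[
R_1\le G(S_1,\Sigma)-\sum_\ell C(a_\ell^2Q_\ell),\qquad R_2\le\sum_\ell C(Q_\ell)
\]
for some feasible scheme with $K_\ell=\diag(0,Q_\ell)$. The bound \eqref{eq:sc} holds with this region in place of $\mathcal R$.
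\end{thm}

\subsection{When superposition coding suffices}

Let $L=1$ and $\mathcal P_j=[0,P_j]$ with $P_j>0$. Let $\mathcal R_{\rm sup}$ be the part of $\mathcal R$ obtained without binning, that is, from schemes with $K_{11}=\Sigma_{11}$.

\begin{cor}\label{cor:sup}
Let $a\ge1$ and $\rho_0=\min\{\rho^\dagger,\sqrt{P_1P_2}\}$. Then $\mathcal R_{\rm sup}$ is the capacity region if and only if
\begin{equation}\label{eq:supcond}
a^2+\Delta P_1\ge1+g^2P_1+2\gamma\rho_0-\Delta\rho_0^2 .
\end{equation}
\end{cor}

\begin{proof}
By \eqref{eq:det}, $\SC(k)$ maximizes both $F_1$ and $F_2$ among feasible schemes with $K_{22}=k$. Among those without binning it also maximizes $F_3$, since they have $\Sigma_{12}=K_{12}$. Thus $\mathcal R_{\rm sup}$ is generated by the schemes $\SC(k)$.

If $\sqrt{P_1k}\ge\rho^\dagger$, then $\SC(k)$ has the largest $F_3$ of all feasible schemes. If $\rho=\sqrt{P_1k}\le\rho_0$, then \eqref{eq:det} gives
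\[
e^{2F_3}-e^{2F_2}=\frac{P_2-k}{1+k}\chi(\rho),\qquad
\chi(\rho)=a^2+\Delta P_1-1-g^2P_1-2\gamma\rho+\Delta\rho^2 .
\]
The function $\chi$ is nonincreasing on $[0,\rho_0]$, and \eqref{eq:supcond} says $\chi(\rho_0)\ge0$. Under this condition, replacing any feasible scheme by $\SC(K_{22})$ decreases neither $F_1$ nor $\min\{F_2,F_3\}$. Hence $\mathcal R_{\rm sup}=\mathcal R$.

Now suppose $\chi(\rho_0)<0$. Then $\gamma>0$, because $\gamma=0$ would give $\chi(\rho_0)=(a^2-1)(1+g^2P_1)\ge0$. Choose $\rho\in(0,\rho_0)$ with $\chi(\rho)<0$. The scheme $\DP(\rho,0)$ has $F_2>F_3>F_1>0$. A small $t>0$ preserves these inequalities, leaves $F_3$ unchanged, and strictly increases $F_1$. The pair $(F_3-F_1,F_1)$ of the new scheme lies in $\mathcal R$. A scheme $\SC(k)$ supporting this cognitive rate must have $k<\rho^2/P_1$, and then its $F_3$ is strictly smaller. So the pair is not in $\mathcal R_{\rm sup}$.
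\end{proof}

\begin{cor}\label{cor:scalar}
For the scalar GCZIC with $|a|\ge1$ and $P_1,P_2>0$, the capacity region is the union of the sets of nonnegative pairs with
\begin{align*}
R_2&\le\frac12\log\frac{1+P_2}{\pi_2},\\
R_1+R_2&\le\frac12\log\frac{(1+P_2)\pi_1}{\pi_2},\\
R_1+R_2&\le C\big(P_1+a^2P_2+2|a|\sqrt{\alpha P_1P_2}\big)
\end{align*}
over $0\le\alpha\le1$ and $0\le\lambda\le\bar\alpha P_2/(1+\bar\alpha P_2)$. Here
\[
\pi_1=1+\frac{\lambda^2\alpha}{\bar\alpha}+\big(\sqrt{P_1}+|a|\bar\lambda\sqrt{\alpha P_2}\big)^2,\qquad
\pi_2=1+\frac{\lambda^2\alpha}{\bar\alpha}+\bar\lambda^2\alpha P_2,
\]
and the fraction is read as zero when $\alpha=1$. The choice $\lambda=0$ gives the whole region if and only if $|a|\ge a_\star$.
\end{cor}

\begin{proof}
Here $g=1$, $\gamma=|a|$, $\Delta=0$ and $\rho^\dagger=\infty$. With $\rho=\sqrt{\alpha P_1P_2}$ and $t=\lambda c$, the displayed bounds are the rates of the schemes $\DP$ and $\SC$; see \eqref{eq:dprates}. The proof of Lemma~\ref{lem:gauss}, applied with the full powers, uses only these schemes. Their rates are continuous in $(P_1,P_2,\alpha,\lambda)$, and the range of $(\alpha,\lambda)$ is compact, so the limits in the converse stay in the stated union. Finally, \eqref{eq:supcond} reads $a^2\ge1+P_1+2|a|\sqrt{P_1P_2}$, which is \eqref{eq:astar}.
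\end{proof}

The union with $\lambda=0$ is the region of \cite[Theorem 3]{VV}, after restoring a square that is missing in its second inequality. For an explicit counterexample to that theorem, take $P_1=P_2=6$ and $a=4>\sqrt7$. The choice $\alpha=2/3$, $\lambda=1/3$ gives $\pi_2=3$ and $7\pi_1/3>144$. It achieves $R_2=\frac12\log\frac73$ at the sum rate $\frac12\log(103+16\sqrt6)$. With $\lambda=0$, this sum rate needs $\alpha\ge2/3$, which allows only $R_2\le\frac12\log\frac75$.

\section{Summary}\label{sec:sum}

Table~\ref{tab} collects the results, all for single-antenna transmitters. Under strong interference, each band uses either superposition coding or partial DPC, and one code spans all bands. We have not determined the capacity region when some bands are weak and others strong, or when the transmitters have several antennas.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
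\caption{Capacity results for the GCZIC. The strong converse holds in every row.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Channel & Range & Optimal technique & Capacity region\\
\hline\hline
scalar & $a^2\le1+P_1/(1+P_2)$ & superposition and DPC & \cite{WVA,JV,RTD,Jiang}\\ \hline
scalar & $|a|\ge a_\star$ & superposition & \cite{VV,RTDZ}\\ \hline
any $L$, any $r$ & all $a_\ell\ge1$ & superposition and partial DPC & Theorem~\ref{thm:cap}\\ \hline
any $L$, any $r$ & all $a_\ell\le1$ & superposition and DPC & Theorem~\ref{thm:weak}; cf.\ \cite{SV}\\ \hline
$L=1$, any $r$ & $a\ge1$ and \eqref{eq:supcond} & superposition & Corollary~\ref{cor:sup}\\ \hline
\end{tabular}
\end{table}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:inner}}

We use the special case of \cite[Corollary IV.1]{RTD} (arXiv numbering) in which the cognitive message is entirely common and the primary message is entirely private. It states that, for any law of $(U,X_1,X_2)$, the pairs with
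\begin{align*}
R_2&\le I(U;Y_2)-I(U;X_1), & R_2&\le I(X_2;Y_1|X_1),\\
R_1&\le I(U;X_1)+I(X;Y_1|U), & R_1+R_2&\le I(X;Y_1)
\end{align*}
are achievable.

Given a feasible scheme with $F_1\ge0$, let $X=U+U'$, where $U\sim\mathcal N(0,\Sigma-K)$ and $U'\sim\mathcal N(0,K)$ are independent. As usual, the per-codeword constraints are met by scaling the scheme down slightly and replacing atypical codewords by zero. The second bound on $R_2$ is redundant, because
\[
I(U;Y_2)-I(U;X_1)\le I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1).
\]
The other three bounds are $R_2\le F_1$, $R_1\le F_2-F_1$ and $R_1+R_2\le F_3$.

After decoding $M_1$, receiver 1 can remove $X_1^n$ and simulate $Y_2^n$, so it can also decode $M_2$. Transmitter 2 may therefore place part of the primary message inside its own message. Given a pair satisfying \eqref{eq:region}, put $R_2'=\min\{F_1,R_1+R_2\}$ and $R_1'=R_1+R_2-R_2'$. The pair $(R_1',R_2')$ satisfies the three bounds. Transferring rate $R_2'-R_2$ to the primary user gives $(R_1,R_2)$.\hfill$\square$

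\subsection{Proof of Theorem~\ref{thm:outer}}

For $S\succeq0$, let $Y(S)$ denote the sequence $S^{1/2}X_i+Z_i$, $i=1,\dots,n$, with standard Gaussian noise. By sufficiency, any observation $AX_i+Z_i$ with $A^TA=S$ is equivalent to it. In particular, $Y_j^n$ is equivalent to $Y(S_j)$, and $Y(S+T)$ is equivalent to $(Y(S),Y(T))$ with independent noises.

Let $W$ take finitely many values, with $(W,X^n)$ independent of the noises. Put
\[
f_W(S)=\tfrac1nI(X^n;Y(S)|W),
\]
and write $f$ when $W$ is constant. Let $D_W(S)$ be the block diagonal matrix whose $\ell$th block is $\frac1n\sum_i\E\Cov(X_{1\ell i},X_{2\ell i}\,|\,W,Y(S))$.

The linear estimator designed for covariance $\Sigma'$ shows that
\begin{equation}\label{eq:lmmse}
D_W(S)\preceq\Sigma'(I+S\Sigma')^{-1}.
\end{equation}
If $W$ determines $X_1^n$, then \eqref{eq:lmmse} holds with $\Sigma'^\perp$ in place of $\Sigma'$: in each band, estimate $X_2-(\Sigma'_{12}/\Sigma'_{11})X_1$. We will also use the identity
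\begin{equation}\label{eq:chain}
G\big(T-S,K(I+SK)^{-1}\big)=G(T,K)-G(S,K).
\end{equation}

\begin{lem}\label{lem:inc}
If $T\succeq S\succeq0$ or $S\succeq T\succeq0$, then
\[
f_W(T)-f_W(S)\le G\big(T-S,D_W(S)\big).
\]
In the second case, $I-V^{1/2}D_W(S)V^{1/2}\succ0$ for $V=S-T$.
\end{lem}

\begin{proof}
If $T\succeq S$, the difference equals $\frac1nI(X^n;Y(T-S)|W,Y(S))$. Subtract the conditional mean from $Y(T-S)$. The claim then follows from subadditivity of entropy over times and bands, the Gaussian maximum entropy bound, and concavity of $\log\det$.

If $T\preceq S$, then $f_W(S)-f_W(T)=\frac1nI(X^n;Y(V)|W,Y(T))$. Given a value of $(W,Y(T))$, the vector $Y(V)\in\mathbb R^d$, $d=2Ln$, is a finite Gaussian mixture. Let $h$ be its differential entropy and $J\succ0$ its Fisher information matrix. The logarithmic Sobolev inequality \cite{Gross} for $\mathcal N(0,A)$ states that
\begin{equation}\label{eq:lsi}
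h\ge\tfrac12\log\det(2\pi eA)+\tfrac12\big(d-\tr(AJ)\big)\qquad(A\succ0).
\end{equation}
For a signal in standard Gaussian noise, $J$ is the identity minus the error covariance of the conditional mean estimate of the signal. Hence the diagonal blocks of $\E J$, averaged over time, form the matrix
\[
\bar J=I-V^{1/2}D_W(S)V^{1/2}\succ0 .
\]
Take $A=I_n\otimes\bar J^{-1}$ and average \eqref{eq:lsi}. Since $\E\tr(AJ)=d$, we get $f_W(S)-f_W(T)\ge-\frac12\log\det\bar J$, as required.
\end{proof}

Lemma~\ref{lem:inc}, \eqref{eq:lmmse} and \eqref{eq:chain} give
\begin{equation}\label{eq:gbound}
f(T)-f(S)\le G(T,\Sigma')-G(S,\Sigma')\quad(T\succeq S),\qquad f_{X_1^n}(T)\le G(T,\Sigma'^\perp).
\end{equation}
In particular, $A_3\le G(S_1,\Sigma')$.

Next we show that
\begin{equation}\label{eq:three}
\theta f_M(S_1)+\bar\theta f_M(S_-)-f_M(S_0)\le\Lambda .
\end{equation}
Inequalities of this type appear in \cite{LLPS}. The entropy power inequality used there can fail \cite{CHW}, so we argue through Fisher information, in the spirit of \cite{EU}.

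By Lemma~\ref{lem:inc}, the left side of \eqref{eq:three} is at most $\Psi(D_M(S_0))$, where
\[
\Psi(D)=\theta G(S_1-S_0,D)+\bar\theta G(S_--S_0,D).
\]
With $V=S_0-S_-$, this function is concave on the convex set of $D\succeq0$ such that $V^{1/2}DV^{1/2}\prec I$. That set contains $D_M(S_0)$. It also contains $D_0=K(I+S_0K)^{-1}$, because $V\preceq S_0$ and $S_0^{1/2}D_0S_0^{1/2}\prec I$. For any $S\succeq0$,
\begin{align*}
B(S-S_0,D_0)&=(I+S_0K)(I+SK)^{-1}(S-S_0)\\
&=(I+S_0K)\,[B(S,K)-B(S_0,K)]\,(I+KS_0).
\end{align*}
So \eqref{eq:aux} implies $\nabla\Psi(D_0)=0$, and $D_0$ maximizes $\Psi$. By \eqref{eq:chain}, $\Psi(D_0)=\Lambda$. This proves \eqref{eq:three}.

Finally, let $\psi(S)=\frac1nI(M;Y(S))=f(S)-f_M(S)$. Both $\psi$ and $f_M$ are nondecreasing in $S$. Also, by \eqref{eq:gbound},
\[
\psi(S_-)\le\tfrac1nI(M;X_1^n)+f_{X_1^n}(S_-)\le\tfrac1nI(M;X_1^n)+G(S_-,\Sigma'^\perp).
\]
Therefore
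\begin{align*}
\bar\theta A_1+\theta A_2
&=\psi(S_2)-\tfrac{\bar\theta}{n}I(M;X_1^n)+\theta f_M(S_1)\\
&\le\psi(S_+)-\bar\theta\psi(S_-)+\bar\theta G(S_-,\Sigma'^\perp)+\theta f_M(S_1)\\
&\le\big\{\theta f(S_+)+\bar\theta[f(S_+)-f(S_-)]+\bar\theta G(S_-,\Sigma'^\perp)\big\}\\
&\quad+\big\{\theta f_M(S_1)+\bar\theta f_M(S_-)-f_M(S_0)\big\}.
\end{align*}
The first brace is at most $\Gamma(\Sigma')$ by \eqref{eq:gbound}. The second is at most $\Lambda$ by \eqref{eq:three}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:band}}

\subsubsection{Choice of the scheme}
Put
\[
\rho=\min\{\max\{\Sigma'_{12},0\},\rho^\dagger\},\qquad k_0=\rho^2/P_1<P_2 .
\]
Let $\varphi(k)$ be the value of $\det(I+S_1K)$ for $\SC(k)$. It is the maximum of the jointly concave expression \eqref{eq:det} over off-diagonal entries whose square is at most $P_1k$. Hence $\varphi$ is concave. It is also positive and strictly increasing, so $\varphi^\theta$ is strictly concave. Consequently
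\[
\Omega(k)=\varphi(k)^\theta/(1+k)
\]
has a unique maximizer $k_\theta$ on $[0,P_2]$, and $k_\theta$ is continuous in $\theta$.

\emph{Case 1: $k_\theta\ge k_0$.} Choose $\SC(k_\theta)$.

\emph{Case 2: $k_\theta<k_0$.} Then $0<\rho\le\Sigma'_{12}$ and $\gamma>0$. We choose $\DP(\rho,t_\theta)$, with $t_\theta$ defined as follows. The positive quadratics $\pi_1,\pi_2$ in \eqref{eq:dprates} are minimized at
\[
t_1=\frac{(\gamma+a^2c)Q}{1+a^2Q}>t_2=\frac{cQ}{1+Q}>0,
\]
where the first inequality uses $a\ge1$. On $[0,t_2]$ put $\kappa_j=-\pi_j'/\pi_j$ and $\vartheta=\kappa_2/\kappa_1$. Then $\vartheta(t_2)=0$, and on $[0,t_2)$ we have $\kappa_j>0$ and
\[
(\log\vartheta)'=\frac1{t_1-t}-\frac1{t_2-t}+\kappa_2-\kappa_1 .
\]
This is negative wherever $\vartheta\le1$. So once $\vartheta$ is below one, it decreases strictly.

For $0\le u\le c$ we have $\varphi(P_1u^2)=1+P_1(1,u)S_1(1,u)^T$. Differentiating at $u=c$ shows that the left derivative of $\Omega$ at $k_0$ has the sign of $\theta-\vartheta(0)$. This derivative is negative, because the concave function $\varphi(k)^\theta-\Omega(k_0)(1+k)$ is positive at $k_\theta<k_0$ and zero at $k_0$. Thus $\vartheta(0)>\theta$, and there is a unique $t_\theta\in(0,t_2)$ with
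\begin{equation}\label{eq:stat}
\kappa_2(t_\theta)=\theta\kappa_1(t_\theta).
\end{equation}

\emph{Continuity.} Case 2 holds on an open set of weights, and there $t_\theta$ is continuous by uniqueness. Suppose weights $\theta_m$ in Case 2 converge to a weight $\theta\in(0,1)$ in Case 1. Then $k_\theta=k_0$, so the left derivative of $\Omega$ at $k_0$ is nonnegative and $\vartheta(0)\le\theta<1$. Hence $\vartheta$ is strictly decreasing on $[0,t_2]$. Every limit point $t$ of $t_{\theta_m}$ satisfies $\vartheta(t)=\theta$, and so $t=0$. The schemes therefore converge to $\DP(\rho,0)=\SC(k_0)$.

\emph{The sum rate.} In both cases $\rho\le\Sigma_{12}\le\rho^\dagger$. By \eqref{eq:det}, $F_3\ge G(S_1,\Sigma')$.

\subsubsection{A sufficient condition for the weighted bound}
Write $\hat S=B(S,K)$. The map $S\mapsto\hat S$ is a bijection from the positive semidefinite cone onto $\{T\succeq0:K^{1/2}TK^{1/2}\prec I\}$, with inverse $T\mapsto(I-TK)^{-1}T$. Both maps preserve order. For positive definite arguments this is clear from the forms $(S^{-1}+K)^{-1}$ and $(T^{-1}-K)^{-1}$, and the general case follows by continuity.

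Suppose we find $0\preceq\hat S_-\preceq\hat S_1$ and $N_1,N_2\succeq0$ with
\begin{equation}\label{eq:cert}
\theta\hat S_1+\bar\theta\hat S_-+N_1=\hat S_2+N_2,\qquad N_1K=0,\qquad N_2(\Sigma-K)=0 .
\end{equation}
Define $S_0$ and $S_+$ by $\hat S_0=\theta\hat S_1+\bar\theta\hat S_-$ and $\hat S_+=\hat S_0+N_1$. These matrices lie in the range of the map, and \eqref{eq:aux} holds. From the identities
\[
(I+SK)^{-1}=I-\hat SK,\qquad I+S\Sigma=(I+SK)\big(I+\hat S(\Sigma-K)\big)
\]
and \eqref{eq:cert}, we obtain
\begin{align}
G(S_+,K)&=G(S_0,K),\nonumber\\
G(S_+,\Sigma)-G(S_+,K)&=G(S_2,\Sigma)-G(S_2,K),\nonumber\\
B(S_+,\Sigma)&=B(S_2,\Sigma)+N_2 .\label{eq:grad}
\end{align}
The first two equalities give $\Gamma(\Sigma)+\Lambda=\bar\theta F_1+\theta F_2$, provided that
\begin{equation}\label{eq:costa}
G(S_-,\Sigma)-G(S_-,K)-G(S_-,\Sigma^\perp)=\tfrac12\log(P_1/K_{11}).
\end{equation}

By \eqref{eq:chain},
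\[
\Gamma(\Sigma')=\theta G(S_+,\Sigma')+\bar\theta G\big(S_+-S_-,\Sigma'(I+S_-\Sigma')^{-1}\big)+\bar\theta G(S_-,\Sigma'^\perp).
\]
The matrices $\Sigma'(I+S_-\Sigma')^{-1}$ and $\Sigma'^\perp$ are error covariances of optimal linear estimators, so they are concave in $\Sigma'$. Hence $\Gamma$ is concave. To obtain $\Gamma(\Sigma')\le\Gamma(\Sigma)$, it is enough that
\begin{equation}\label{eq:slope}
\tr[\nabla\Gamma(\Sigma)(\Sigma'-\Sigma)]\le0 .
\end{equation}
Note that $\Sigma'-\Sigma$ has zero diagonal. It remains to verify \eqref{eq:cert}, \eqref{eq:costa} and \eqref{eq:slope} in each case.

\subsubsection{Case 1}
Take $S_-=0$. Both sides of \eqref{eq:costa} vanish. By construction, $K$ maximizes $\theta G(S_1,\cdot)-G(S_2,\cdot)$ subject to $K\succeq0$, $K_{11}\le P_1$ and $K_{22}\le P_2$. These convex constraints have a strictly feasible point. The first-order optimality conditions therefore give
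\[
\theta\hat S_1-\hat S_2=N_2-N_1,\qquad N_1\succeq0,\quad N_1K=0,
\]
with $N_2=\diag(\nu_1,\nu_2)\succeq0$ and $\nu_2(P_2-k_\theta)=0$. This is \eqref{eq:cert}. By \eqref{eq:grad}, the matrix $2\nabla\Gamma(\Sigma)=S_2/(1+P_2)+N_2$ is diagonal, so \eqref{eq:slope} holds.

\subsubsection{Case 2}
Put $t=t_\theta$, $x_*=t\sqrt{P_1/Q}>0$, and
\[
\phi_2=\sqrt{\frac{P_1}{1+x_*^2}}\begin{pmatrix}1\\c-t\end{pmatrix},\qquad
\phi_1=x_*\phi_2+\begin{pmatrix}0\\ \sqrt{Q(1+x_*^2)}\end{pmatrix},\qquad \Phi=[\phi_1\ \phi_2].
\]
Then $K=\phi_2\phi_2^T$ and $\Sigma=\Phi\Phi^T$. Let $p^T$ and $q^T$ be the rows of $\Phi$. Their entries are positive, and $q_1p_2-q_2p_1=\sqrt{P_1Q}$.

We change input coordinates by $\Phi^{-1}$. A gain matrix or gradient $S$ becomes $\Phi^TS\Phi$, and the values of $G$ are unchanged. With $e_1,e_2$ the standard basis, in the new coordinates
\[
\Sigma=I,\quad K=e_2e_2^T,\quad S_2=qq^T,\quad \Sigma^\perp=ww^T,\quad w=\frac{(1,-x_*)^T}{\sqrt{1+x_*^2}}.
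\]
Write $\hat S=\left(\begin{smallmatrix}z&x\\x&y\end{smallmatrix}\right)$, with the subscript of $S$ carried over to $x,y,z$. Then $x=S_{12}/(1+S_{22})$, $y=S_{22}/(1+S_{22})<1$, and $z=S_{11}-S_{12}^2/(1+S_{22})$. Block inversion gives
\begin{equation}\label{eq:block}
(I+S)\begin{pmatrix}1\\-x\end{pmatrix}=(1+z)e_1,\qquad
B(S,I)=I-\frac{(1,-x)^T(1,-x)}{1+z}-(1-y)e_2e_2^T .
\end{equation}

\emph{Verification of \eqref{eq:cert}.} In terms of the original matrices $S_1,S_2$,
\[
x_j-x_*=\frac{\phi_1^TS_j\phi_2}{1+\phi_2^TS_j\phi_2}-x_*=\frac{1+x_*^2}{2}\sqrt{\frac Q{P_1}}\;\kappa_j(t),\qquad j=1,2.
\]
Thus \eqref{eq:stat} gives
\begin{equation}\label{eq:mean}
x_2=\theta x_1+\bar\theta x_*,\qquad 0<x_*<x_2<x_1 .
\end{equation}
In the original coordinates,
\[
B(S_1,\Sigma)=\frac{S_1+\Delta\operatorname{adj}\Sigma}{\det(I+S_1\Sigma)} .
\]
This matrix has nonnegative entries, because $\gamma-\Delta\rho\ge0$. Its first column in the new coordinates is $\Phi^TB(S_1,\Sigma)\phi_1$, a nonnegative combination of $p$ and $q$. By \eqref{eq:block}, that column equals $(z_1,x_1)^T/(1+z_1)$. On the other hand, $\hat S_2=qq^T/(1+q_2^2)$, so $(z_2,x_2)^T$ is a positive multiple of $q$. Since $p_1/p_2<q_1/q_2$, we conclude that
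\begin{equation}\label{eq:ratio}
z_1/x_1\le z_2/x_2 .
\end{equation}

Choose $\hat S_-=(x_*/x_1)\hat S_1$. By \eqref{eq:mean}, $0\preceq\hat S_-\preceq\hat S_1$ and $\hat S_0=(x_2/x_1)\hat S_1$. Hence $\hat S_0-\hat S_2=\diag(-\mu_1,\mu_2)$, where
\[
\mu_1=z_2-\frac{x_2z_1}{x_1}\ge0,\qquad
\mu_2=\frac{x_2y_1}{x_1}-y_2\ge\frac{x_1x_2}{z_1}-\frac{x_2^2}{z_2}\ge0 .
\]
Here we used \eqref{eq:ratio}, $y_1z_1\ge x_1^2$ and $y_2z_2=x_2^2$. So \eqref{eq:cert} holds with $N_1=\mu_1e_1e_1^T$ and $N_2=\mu_2e_2e_2^T$.

\emph{Verification of \eqref{eq:costa}.} Since $x_-=x_*$, \eqref{eq:block} gives
\[
\nu:=w^T(I+S_-)w=\frac{1+z_-}{1+x_*^2}.
\]
Now $G(S_-,\Sigma^\perp)=\frac12\log\nu$ and $G(S_-,\Sigma)-G(S_-,K)=\frac12\log(1+z_-)$. The left side of \eqref{eq:costa} is therefore $\frac12\log(1+x_*^2)$. This equals the right side, because the original $K_{11}$ is $P_1/(1+x_*^2)$.

\emph{Verification of \eqref{eq:slope}.} In the original coordinates, twice the gradient of $\Sigma'\mapsto G(S_-,\Sigma'^\perp)$ at $\Sigma$ is $(1-1/\nu)vv^T/Q$, with $v=(-c,1)^T$. Since $\Phi^Tv=\sqrt Q\,w$, it becomes $(1-1/\nu)ww^T$ in the new coordinates. By \eqref{eq:block},
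\[
B(S_-,I)=I-ww^T/\nu-(1-y_-)e_2e_2^T .
\]
Using \eqref{eq:grad} and $I-ww^T=pp^T/P_1$, we obtain
\[
2\nabla\Gamma(\Sigma)=\frac{qq^T}{1+P_2}-\bar\theta\frac{pp^T}{P_1}+\big[\mu_2+\bar\theta(1-y_-)\big]e_2e_2^T .
\]
Back in the original coordinates, $pp^T$ and $qq^T$ are diagonal. Since $e_2=(q_1p-p_1q)/\sqrt{P_1Q}$, the matrix $e_2e_2^T$ has off-diagonal entry $-p_1q_1/(P_1Q)<0$ there. As $\Sigma'_{12}\ge\Sigma_{12}$, \eqref{eq:slope} follows.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:fano}}

Let $Z'$ be an independent copy of $Z$. We use Borell's reverse hypercontractive inequality \cite{Borell} with exponents $0$ and $\tau\in(0,1)$. For a measurable set $\mathcal A$ it reads
\[
\E\log\Pr\big(\sqrt{1-\tau}\,Z+\sqrt\tau\,Z'\in\mathcal A\,\big|\,Z\big)\ge\tau^{-1}\log\Pr(Z\in\mathcal A).
\]
Let $\mathcal D_m$ be the decoding sets. Put $\sigma^2=d^{-1/2}$ and $q(m|y)=\Pr(y+\sigma Z'\in\mathcal D_m)$. Since $\sum_mq(m|y)\le1$, we have $H(M|Y)\le-\E\log q(M|Y)$.

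Fix a value $(m,x)$. Apply Borell's inequality with $\mathcal A=(\mathcal D_m-x)/\sqrt{1+\sigma^2}$ and $\tau=\sigma^2/(1+\sigma^2)$. This gives
\[
\E\log q(m|x+Z)\ge(1+\sqrt d)\log\Pr\big(x+\sqrt{1+\sigma^2}\,Z\in\mathcal D_m\big).
\]
The likelihood ratio of $\mathcal N(0,I)$ with respect to $\mathcal N(0,(1+\sigma^2)I)$ has second moment
\[
\Big(1+\frac{\sigma^4}{1+2\sigma^2}\Big)^{d/2}\le e^{1/2}
\]
under the latter law. By the Cauchy--Schwarz inequality, the last probability is at least $\delta^2e^{-1/2}$. Averaging over $(m,x)$ proves the lemma.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:weak}}

Achievability is as in \cite{WVA,JV,SV}. The two transmitters jointly send a Gaussian primary codeword with covariance $\Sigma-K$. Transmitter 2 adds a signal of power $Q_\ell$ in band $\ell$, dirty paper coded against that codeword \cite{Costa}. Receiver 1 treats this signal as noise.

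For the converse, use the law on good message pairs from the proof of Theorem~\ref{thm:cap}. By \eqref{eq:ent} and Lemma~\ref{lem:fano},
\[
R_1\le f(S_1)-f_{M_1}(S_1)+\eta,\qquad R_2\le f_{M_1}(S_2)+\eta .
\]
Let $\Sigma'$ be a moment bound, and let $T\preceq S_2$ have blocks $\diag(0,a_\ell^2)$. Since $M_1$ determines $X_1^n$, we have $f_{M_1}(S_1)=f_{M_1}(T)$. By \eqref{eq:lmmse} with $\Sigma'^\perp$, we can write $D_{M_1}(T)=K(I+TK)^{-1}$ with $0\preceq K\preceq\Sigma'^\perp$. Lemma~\ref{lem:inc}, \eqref{eq:lmmse} and \eqref{eq:chain} give
\begin{gather*}
G(T,K)\le f_{M_1}(T)\le G(T,\Sigma'^\perp),\\
f_{M_1}(S_2)-f_{M_1}(T)\le G(S_2,K)-G(T,K).
\end{gather*}
Move $K$ toward $\Sigma'^\perp$ until $G(T,K)=f_{M_1}(T)$. The last inequality is preserved, because $C(Q)-C(a_\ell^2Q)$ is nondecreasing in $Q$. We obtain
\[
R_1\le G(S_1,\Sigma')-G(T,K)+\eta,\qquad R_2\le G(S_2,K)+\eta,
\]
with $K_\ell=\diag(0,Q_\ell)\preceq\Sigma'_\ell$. Let $\Sigma'$ decrease to the averaged second moments, and pass to a convergent subsequence of the matrices $K$. This proves \eqref{eq:sc} for the stated region, which is closed.\hfill$\square$

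\end{document}
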